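# Sharp Thresholds for Existence and Uniqueness of Mean-Field Task Offloading Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract—** Aggarwal, Zaman, Bastopcu, Ulukus and Başar model timely task offloading as a mean-field game and leave open when its equilibrium exists and is unique. We show that both properties can fail, even for identical devices, and we locate the thresholds. Let $L$ be the ratio of a device's task arrival rate to its maximum transmission rate. Suppose that the weight on processor power is small relative to the weight on age of information, where "small" depends only on the device's arrival rate and rate limits. Then, for any finite mix of device types and any edge server rate, there is exactly one equilibrium if all types have $L<L^*\approx2.337$, and there is at most one equilibrium load if all types have $L\le3$. Neither constant can be increased: we construct games with no equilibrium for every $L>L^*$, and games with two equilibrium loads for every $L>3$. Without the smallness assumption, both failures occur, for suitable weights and server rates, at every arrival rate and every pair of rate limits.

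## I. Introduction

In multi-access edge computing (MEC), a device can process a task itself or transmit it to a shared edge server (ES). Both options use power, and the freshness of the result depends on how heavily the other devices load the ES. Aggarwal et al. [1] formulate this tradeoff as a mean-field game with an age of information (AoI) cost. Each device responds to a single number, the ES load, and a fixed point iteration searches for a mean-field equilibrium (MFE). Their paper closes by asking for conditions under which the MFE exists and is unique.

This paper has two aims: 1) to give such conditions, and 2) to show by examples how far they can be relaxed.

*Related Work:* The closest works are the extended version [2] of [1] and the priority model [3], which give algorithms for computing equilibria. The interference at the ES in the finite system is studied in [4]. Other mean-field models treat AoI under random access [5] and offloading without AoI [6]. We know of no earlier existence theorem, uniqueness theorem or counterexample for the game in [1]. The obstacle is that the cost is not convex, since a server draws power only while busy and its busy fraction is concave in its traffic. Deducing uniqueness from the monotonicity of each player's share of a resource is a standard idea from contest theory [7]. The work here lies in deciding when that monotonicity holds.

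Our contributions are as follows. Let $L$ be the ratio of the arrival rate to the maximum transmission rate, and let $L^*\approx2.337$ be the positive solution of

$$\max_{g>1}\frac{(g-1)(L+g)}{g^4}=\frac{L+2}{(L+1)^2}.\tag{1}$$

The solution is unique because the left side increases in $L$ and the right side decreases.

1. If processor power has a sufficiently small weight relative to AoI, then the MFE exists and is unique for $L<L^*$, and there is at most one equilibrium load for $L\le3$ (Theorem 1).
2. In the same regime, existence can fail at every $L>L^*$ (Theorem 2), and uniqueness of the load can fail at every $L>3$ (Theorem 3).
3. If the weights are unrestricted, no condition on the arrival rate and the rate limits guarantees either property (Theorem 4).

Nonexistence also occurs with the weights and rate limits of the experiments in [1], when the arrival rate is 10 and the ES rate per device is small enough (Section VI).

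**Notations:** We write $\partial_r\psi$ or $\psi_r$ for a partial derivative, and $\mathbb E_\phi$ for the average over device types. Throughputs of the form $0/0$ are zero.

## II. Mean-Field MEC Game Problem

The population consists of finitely many types $\phi$. We omit the type index when discussing one device. Tasks arrive at rate $\lambda$. A *policy* sends a fraction $p$ of them to a local processor of frequency $f\le F$, and the rest to a transmitter of rate $\mu\le P$. All servers are exponential and preemptive. The ES has service rate $\mu_3>0$ per device and load $\rho\ge0$. Define

$$a=\lambda p,\quad b=\lambda-a,\quad \sigma=b+\mu,\quad u=a+\sigma,\quad v=f+\sigma,$$

$$r=\frac{b\mu}{\sigma},\qquad y=\frac{af}{a+f},\qquad E=f^2y,\qquad q=\frac1{1+\rho},\qquad x=qr.$$

Here $r$ is both the throughput and the mean power of the transmitter. The processor has throughput $y$ and mean power $\eta E$. The rate of offloaded tasks that survive the ES is $x$.

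The mean-field AoI of [1] is

$$\Delta=\frac{uv(a+f)+x\sigma^2}{(au+x\sigma)(fv+x\sigma)},\tag{2}$$

with $\Delta=\infty$ if $x+y=0$. To recover the expression printed in [1], multiply the numerator and each factor of the denominator by $1+\rho$. This gives, respectively, its cubic numerator, $\lambda$ times its first denominator factor, and its second denominator factor.

**Problem 1 (Generic device).** Given $q\in(0,1]$ and weights $V,\eta>0$, minimize

$$J=r+\eta E+V\Delta\qquad\text{over }(p,\mu,f)\in[0,1]\times[0,P]\times[0,F].$$

The rates $\mu,f$ are called $\mu_1,\mu_2$ in [1], where the labels of the two servers are interchanged in a few formulas. We follow the AoI derivation of [1] and the cost in [2, Problem 1]: each server's power is multiplied by its own busy fraction, and the ES is fed by the transmitter.

A *best response* is a global minimizer of Problem 1. An MFE consists of a load and one policy per type satisfying two conditions.

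1. *Optimality:* each policy is a best response at $q=1/(1+\rho)$.
2. *Consistency:* $\mathbb E_\phi[r_\phi]=\mu_3\rho$, or equivalently

$$\mathbb E_\phi[x_\phi]=\mu_3(1-q).\tag{3}$$

We identify policies that differ only in the rate of a server that receives no tasks.

Dividing all rates by $P$ and replacing $(V,\eta)$ by $(V/P^2,\eta P^2)$ divides $J$ by $P$. Hence **we take $P=1$ in all lemmas and proofs**, so that $\lambda=L$. The largest possible throughput is then $\bar r=\lambda/(\lambda+1)$. We also put

$$c=1/V,\qquad \kappa=\eta/V,\qquad K=J/V=cr+\kappa E+\Delta.$$

The *all-local* policy has $(a,f)=(\lambda,F)$. Its cost $K_{\rm loc}$ depends on neither $c$ nor $q$.

## III. Age of Information Calculation

### A. A Product Form

**Lemma 1.** *For $x,a,f>0$,*

$$\Delta=\frac{1-G}{x},\qquad G=\frac{1-x/u-x/v}{(1+x/a-x/u)(1+x/f-x/v)}.\tag{4}$$

*At fixed $x$, the function $G$ increases in each of $a,f,u,v$, regarded as independent variables. Moreover,*

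$$G\le\frac{af}{(a+x)(f+x)},\qquad \Delta\ge\frac1{x+y}.\tag{5}$$

*For every policy with $r>0$, the AoI is strictly decreasing in $q$.*

*Proof.* Expanding (2) gives

$$1-x\Delta=\frac{af\,[uv-x(u+v)]}{(au+x\sigma)(fv+x\sigma)}.$$

Divide the numerator and denominator by $afuv$ to get (4). Since $x\le r\le\sigma/4$, the numerator in (4) is at least $1/2$. It is smaller than each denominator factor, which gives monotonicity in $u$ and $v$. Monotonicity in $a$ and $f$ is clear.

Letting $u,v\to\infty$ gives the first bound in (5). That bound is at most $y/(x+y)$, which gives the second. Finally, (2) is the product of $\sigma/(fv+x\sigma)$ and $(uv(a+f)/\sigma+x\sigma)/(au+x\sigma)$. The first factor strictly decreases in $x$. The second does not increase, because $v(a+f)\ge a\sigma$. ∎

The bound on $\Delta$ extends to boundary policies. Thus $J$ is continuous with values in $(0,\infty]$, and best responses exist.

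### B. Optimal Service Rates

Given a policy with $r>0$ and $\mu<1$, its *full-rate version* has $\mu'=1$ and the same $r$ and $f$. Primes refer to this version. Thus $b'=r/(1-r)<b$ and $a'>a$. For $a>0$, put

$$\gamma=\frac1a-\frac1{a'}=\frac{b-b'}{aa'}.$$

Using $1/\sigma=1/b-r/b^2$ for both policies, we obtain

$$\frac1{\sigma'}-\frac1\sigma=\gamma\,\frac{a'}{\sigma'}\cdot\frac{a(b-1)}{b^2},\tag{6}$$

where

$$\frac{a(b-1)}{b^2}=\frac{(\lambda-1)^2}{4\lambda}-\lambda\Big(\frac1b-\frac{\lambda+1}{2\lambda}\Big)^2.\tag{7}$$

The threshold 3 comes from (7).

**Lemma 2.** *The following hold for all $c>0$ and $q\in(0,1]$.*

*(i) If $6\kappa\lambda F(\lambda+F)^2<1$, every best response with $a>0$ has $f=F$.*

*(ii) If, in addition, $\lambda\le3$ and $\kappa\lambda^2(\lambda+1+F)^3<1$, every best response with $r>0$ has $\mu=1$.*

*(iii) Assume only that $3\kappa F^4<1$. Then the all-local policy is the unique cheapest policy with $r=0$. There is also $\hat r\in(0,\bar r)$, independent of $c$ and $q$, such that every best response with $0<r<\hat r$ has $\mu=1$ and $f=F$.*

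*Proof.* (i) We have $E_f=af^2(3a+2f)/(a+f)^2\le3aF$. Differentiate (4) in $f$ and discard the favorable dependence through $v$. Since $a+x\le\lambda$, this gives

$$-\Delta_f\ge\frac{a}{2(a+x)(f+x)^2}\ge\frac a{2\lambda(\lambda+F)^2}.$$

The bound also holds at $x=0$, where $\Delta=1/a+1/f$. Hence $K_f<0$.

(ii) Suppose $r>0$, $\mu<1$ and $f=F$. We show that the full-rate version is cheaper. Assume first that $a>0$, and put

$$k=\frac{a'}{\lambda\sigma'},\qquad \tilde v=\max(v,v'),\qquad \tau=\frac1{v'}-\frac1{\tilde v}.$$

We have $a(b-1)/b^2\le1/\lambda$. This is trivial for $\lambda\le1$, and it follows from (7) for $1<\lambda\le3$. By (6),

$$0\le\tau\le\gamma k\,\sigma'/v'.\tag{8}$$

Next define

$$H'=\frac{1-x/u'-x/v'}{1+x/a'-x/u'},\qquad \tilde H=\frac{1-x/u'-x/\tilde v}{1+x/a-x/u'}.$$

Replacing $x$ by $r$ and $v'$ by $\sigma'$ can only decrease $H'$. Together with $\sigma'(a'+1)\ge u'$, this gives

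$$1-H'\le\frac{b'u'^2}{\lambda\sigma'^2(a'+1)}\le\frac{b'u'}{\lambda\sigma'}=1-k.$$

So $H'\ge k$, and (8) yields

$$H'-\tilde H=\frac{x(\gamma H'-\tau)}{1+x/a-x/u'}\ge\frac{x\gamma kF/v'}{1+x/a}.$$

Since $u<u'$ and $v,v'\le\tilde v$, Lemma 1 gives $G\le\tilde H/(1+x/F-x/v')$. Also $G'=H'/(1+x/F-x/v')$. Therefore

$$\Delta-\Delta'\ge\frac{(b-b')F^2}{\lambda\sigma'v'(a+x)(F+x)}\ge\frac{(b-b')F^2}{\lambda^2(\lambda+1+F)^3}.$$

By continuity this also holds for $a=0$. On the other hand, $E_a=F^4/(a+F)^2\le F^2$, so $E'-E\le(b-b')F^2$. Hence $K'<K$.

(iii) At $r=0$ the cost is $\kappa E+1/a+1/f$. Both of its partial derivatives are negative, because $E_f\le3f^2$ and $E_a\le F^4/a^2$. This proves the first claim.

Now take any sequence of best responses with $0<r\to0$, allowing $c$ and $q$ to vary. By (5),

$$cr+\kappa E+\frac1{x+y}\le K_{\rm loc},\tag{9}$$

so $(a,f)\to(\lambda,F)$.

Regard (2) as a function of independent variables $(a,f,\sigma,x)$. It is smooth near the compact set where $(a,f,x)=(\lambda,F,0)$ and $0\le\sigma\le\lambda+1$. Near this set, $\kappa E+\Delta$ has negative derivatives in $a$ and $f$. Hence eventually $f=F$.

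Eventually $b<1$ as well. If $\mu<1$, then (6) gives $\sigma'>\sigma$. Raising $\sigma$ to $\sigma'$ at fixed $x$ lowers $\Delta$ by Lemma 1, and then raising $a$ to $a'$ lowers the cost further. This contradicts optimality. ∎

### C. The Marginal Value of Offloading

Consider the policies with $\mu=1$ and $f=F$, indexed by $r\in[0,\bar r]$. Here $u=\lambda+1$ and $\sigma=1/(1-r)$. Write $K(r,q)$ for their cost, and define

$$d=\lambda q+F(u-q),\qquad A=\frac{Fu(u-q)^2}{d},\qquad B=q(F+1)\Big(1+\frac{F(F+q)}d\Big),$$

$$\ell_1=\lambda u-(u^2-q)r,\qquad \ell_2=F+qr+F^2(1-r),\qquad \ell_3=\lambda+F-(u+F)r.$$

**Lemma 3.** *We have $\partial_rK=c-\psi$, where*

$$\psi(r,q)=\frac B{\ell_2^2}-C,\qquad C=\frac A{\ell_1^2}-\frac{\kappa F^4}{\ell_3^2}.\tag{10}$$

*The function $A$ decreases in $q$, and $B/q$ increases in $q$. In particular, $\psi(0,\cdot)$ is strictly increasing. At $\kappa=0$, the derivative $\psi_r(0,q)$ has the sign of*

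$$\frac{q(F^2-q)\,(\lambda q+F(u+F))}{F^4(1+F)^2}-\frac{(u-q)^2(u^2-q)}{\lambda^3u^2}.\tag{11}$$

*Both $\psi$ and $\psi_r$ increase with $\kappa$.*

*Proof.* The denominator factors of (2) are

$$Q_1=\lambda u-(u-q)b=\sigma\ell_1,\qquad Q_2=F(F+1)+(F+q)b=\sigma\ell_2.$$

The numerator is quadratic in $b$, and $(F-a)\Delta=Fu/Q_1-av/Q_2$. Evaluating the residues from this identity gives

$$\Delta=\text{const}+\frac{A}{(u-q)Q_1}+\frac{B}{(F+q)Q_2},$$

where the constant does not depend on $b$. Differentiating, with $db/dr=\sigma^2$ and $a+F=\sigma\ell_3$, gives (10).

The form $A=Fu(u-q)/(F+\lambda q/(u-q))$ shows that $A$ decreases. The derivative of $(F+q)/d$ is $F(F+1)/d^2>0$, so $B/q$ increases. The remaining claims follow from (10) and

$$\tfrac12\psi_r=\frac{B(F^2-q)}{\ell_2^3}-\frac{A(u^2-q)}{\ell_1^3}+\frac{\kappa F^4(u+F)}{\ell_3^3}.\qquad ∎$$

## IV. Mean-Field Game Below the Thresholds

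**Theorem 1.** *For every $(\lambda,P,F)$ with $\lambda\le3P$ there is $\kappa_0(\lambda,P,F)>0$ with the following property. Consider any $\mu_3>0$ and any finite set of types, each satisfying $\lambda\le3P$ and $\eta/V\le\kappa_0(\lambda,P,F)$.*

*(a) There is at most one equilibrium load.*

*(b) If every type has $\lambda<L^*P$, there is exactly one MFE.*

*Proof.* Take $\kappa$ small enough for all parts of Lemma 2. The best responses are then the minimizers of $K(\cdot,q)$ on $[0,\bar r]$.

*Step 1: The shape of the cost.* We have

$$\tfrac12\ell_2^3C_r=A(u^2-q)\Big(\frac{Q_2}{Q_1}\Big)^3-\kappa F^4(u+F)\Big(\frac{Q_2}{a+F}\Big)^3.$$

Uniformly in $q\in(0,1]$ and $b\in[0,\lambda]$:

- the coefficient $A(u^2-q)$ is bounded away from zero;
- the ratio $Q_2/Q_1$ and its $b$-derivative are at least $F/(\lambda u)$;
- the ratio $Q_2/(a+F)$ and its $b$-derivative are bounded.

So for small $\kappa$, depending only on $\lambda$ and $F$, the function $\ell_2^3C_r$ is positive and strictly increasing in $r$.

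Consequently $\ell_2^3\psi_r=2B(F^2-q)-\ell_2^3C_r$ strictly decreases in $r$. Thus $K(\cdot,q)$ is first strictly concave and then strictly convex, where either part may be empty. It has at most one positive minimizer, and $\psi<c$ everywhere to the right of that minimizer.

*Step 2: Monotonicity of $x$.* Let $r_1,r_2$ be best responses at $q_1<q_2$. We claim that

$$q_1r_1\le q_2r_2.\tag{12}$$

We may assume $r_1>0$. Then $\psi(r_1,q_1)\ge c$. Also $K(r_1,q_2)<K(r_1,q_1)\le K_{\rm loc}$, so $r_2>0$.

Starting from $(r_1,q_1)$, raise $q$ to $q_2$ along the following path. Keep $r$ fixed while $q<F^2$, and keep $qr$ fixed while $q\ge F^2$. The function $C$ decreases along the path, because $C_q<0$, $C_r>0$, and $r$ does not increase.

Put $m=\min(q,F^2)$, so that $m\le F$. Along the path we have $q\,d\ell_2/dq=mr$ and $\ell_2\ge F+m\ge2m$. Since $B/q$ increases,

$$\frac{d\log(B/\ell_2^2)}{d\log q}\ge1-\frac{2mr}{\ell_2}\ge1-r>0.$$

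Hence $\psi$ strictly increases along the path. Its endpoint $(\tilde r,q_2)$ satisfies $\psi>c$ and $q_2\tilde r\ge q_1r_1$. Step 1 gives $\tilde r\le r_2$, which proves (12).

The left side of (3) is therefore nondecreasing in $q$, whichever best responses are chosen. The right side is strictly decreasing. This proves (a).

*Step 3: Convexity for $\lambda<L^*$.* We show that (11) is negative for every $q\in[0,1]$. The subtracted term is at least its value at $q=1$, which is $(\lambda+2)/(\lambda+1)^2$. The first term is positive only if $0<q<F^2$. In that case write $q=t^2$ and $F=gt$, with $t\le1<g$. The first term becomes

$$\frac{g^2-1}{g^4}\left[\frac{\lambda t(t+g)}{(1+gt)^2}+\frac{gt}{1+gt}\right].\tag{13}$$

If $g\le2$, both summands increase on $t\in(0,1]$, since the derivative of the first has the sign of $g+(2-g^2)t\ge0$. So (13) is at most $(g-1)(\lambda+g)/g^4$. By (1), this is less than $(\lambda+2)/(\lambda+1)^2$.

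If $g>2$, use

$$g(1+gt)=(t+g)+t(g^2-1)\ge2\sqrt{t(t+g)(g^2-1)}.$$

Then (13) is at most $\lambda/(4g^2)+(g^2-1)/g^4\le(\lambda+3)/16$. Since $\lambda<L^*<2.4$, this is below $0.34$, whereas $(\lambda+2)/(\lambda+1)^2>0.38$.

By compactness, $\psi_r(0,q)<0$ on $[0,1]$ for all small $\kappa$. By Step 1, $K(\cdot,q)$ is then strictly convex, so the best response is unique and continuous in $q$. The function $\mathbb E_\phi[x_\phi]-\mu_3(1-q)$ is continuous and strictly increasing. It is negative near $q=0$ and nonnegative at $q=1$, so it has exactly one zero. ∎

## V. Mean-Field Game Above the Thresholds

All games in this section have a single device type.

### A. No Equilibrium Above $L^*$

Above $L^*$, the first units of offloading can have increasing returns. A device then offloads a substantial amount or nothing, while consistency requires an amount in between.

**Theorem 2.** *Let $\lambda>L^*P$. There is $F>0$ with the following property. For every $\kappa\in(0,1/(3F^4))$ and every $\bar\mu>0$, there is an open interval of weights $V$ such that, with $\eta=\kappa V$, the game has no MFE for any $\mu_3\le\bar\mu$.*

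*Proof.* Let $F$ be the maximizer $g$ on the left of (1) at $L=\lambda$. At $q=1$, expression (11) equals

$$\frac{(F-1)(\lambda+F)}{F^4}-\frac{\lambda+2}{(\lambda+1)^2}>0.$$

Thus $\psi_r(0,1)>0$. At $\kappa=0$ this inequality reads

$$\frac B{\ell_2^2}\cdot\frac{F-1}F>\frac A{\ell_1^2}\cdot\frac{\lambda+2}{\lambda+1},$$

so $\psi(0,1)>0$ as well. By Lemma 3, both signs persist for the given $\kappa$.

Let $c^*$ be the supremum of those $c$ for which some policy costs less than $K_{\rm loc}$ at $q=1$. At $c=\psi(0,1)$, a small positive $r$ is strictly cheaper than $r=0$. Hence $c^*>\psi(0,1)$. Also $c^*<\infty$. Indeed, for large $c$ every best response has $r\le K_{\rm loc}/c<\hat r$. If this $r$ were positive, Lemma 2(iii) would force $\psi(r,1)=c$, which is impossible for large $c$.

Fix $c_0\in(\psi(0,1),c^*)$. By Lemma 3 and continuity, there is $r_0\in(0,\hat r)$ with $\psi<c_0$ on $[0,r_0]\times[0,1]$. By Lemma 2(iii), whenever $c\ge c_0$, every best response has $r=0$ or $r>r_0$.

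Let $c_0<c<c^*$ and $\mu_3\le\bar\mu$. An MFE with $r=0$ would have $q=1$, where $r=0$ is not optimal. So any MFE must have

$$r>r_0,\qquad q\le q_0:=\frac1{1+r_0/\bar\mu}<1.$$

At $(c,q)=(c^*,1)$ every policy costs at least $K_{\rm loc}$. By Lemma 1, at $(c^*,q_0)$ every policy with $r\ge r_0$ costs strictly more. These policies form a compact set, so the strict inequality persists for all $c$ slightly below $c^*$. It then holds for all $q\le q_0$ too. For such $c=1/V$ there is no MFE. ∎

### B. Two Equilibria Above 3

The remaining constructions use a small parameter $\epsilon$, with $q=\epsilon s$. In each, the best response switches between two smooth branches.

**Lemma 4.** *Consider a family of devices indexed by $\epsilon\downarrow0$ and a fixed compact interval $I\subset(0,\infty)$. Suppose that functions $r_-,r_+$, depending on $\epsilon$, both converge in $C^1(I)$ to a function $R$ with $(sR)'>0$. Suppose that $s_\epsilon$ tends to an interior point of $I$. Suppose finally that on $I$ the best-response throughput is $r_-(s)$ for $s<s_\epsilon$, is $r_+(s)$ for $s>s_\epsilon$, and is one of these two at $s_\epsilon$. Then, for small $\epsilon$:*

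*(i) If $r_-(s_\epsilon)>r_+(s_\epsilon)$, there are two MFEs with different loads for an open interval of $\mu_3$.*

*(ii) If $r_-(s_\epsilon)<r_+(s_\epsilon)$, there is no MFE with $s\in I$ for an open interval of $\mu_3$. On this interval, $\mu_3=\epsilon\,(s_\epsilon R(s_\epsilon)+o(1))$.*

*Proof.* Condition (3) reads $\mu_3/\epsilon=m_\pm(s)$, where $m_\pm(s)=sr_\pm(s)/(1-\epsilon s)$. For small $\epsilon$, both derivatives $m_\pm'$ exceed a fixed positive constant on $I$, and $m_-(s_\epsilon)-m_+(s_\epsilon)\to0$.

Take $\mu_3/\epsilon$ strictly between $m_-(s_\epsilon)$ and $m_+(s_\epsilon)$. In case (i), this value is attained by $m_-$ to the left of $s_\epsilon$ and by $m_+$ to the right. In case (ii), neither branch attains it on its own side. ∎

**Theorem 3.** *Let $\lambda>3P$. There are $F,V>0$ such that, for every sufficiently small $\eta>0$, the game has two MFEs with different loads for an open interval of $\mu_3$.*

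*Proof.* *Step 1: Parameters.* Choose $\theta_0,z_0\in(0,1)$ with

$$\frac{(\lambda-1)^2}4\,\theta_0(1-z_0)=1,\qquad 1-\theta_0<\frac{z_0}{1-z_0}\le1.\tag{14}$$

For $3<\lambda\le5$, take $\theta_0=1-z_0=2/(\lambda-1)$. For $\lambda>5$, take $z_0=1/2$ and $\theta_0=8/(\lambda-1)^2$. Set

$$r_0=z_0\bar r,\quad \beta=\frac{r_0(1-\theta_0)}{\theta_0},\quad w=(r_0+\beta)^2,\quad F=\epsilon\beta,\quad V=\epsilon w.$$

Take $\eta\le1$ small enough for Lemma 2(i), so that $f=F$. All estimates below are uniform in such $\eta$, which enters $J$ only at order $\epsilon^3$.

Index policies by $r$ and $b\in[b',\lambda]$, where $b'=r/(1-r)$. Put $\theta=sr/(sr+\beta)$. Where $r$ and $a$ are bounded away from zero, (4) gives $J=J_0+\epsilon J_1$, with $J_1$ smooth up to $\epsilon=0$ and

$$J_0=r+\frac w{sr+\beta},\qquad J_1\big|_{\epsilon=0}=w(1-\theta)\Big(\frac1a+\frac\theta\sigma\Big).$$

The function $J_0$ has $\partial_r^2J_0>0$. Its minimizer is $R(s)=(\sqrt{ws}-\beta)/s$, which satisfies $R(1)=r_0$ and $(sR)'>0$.

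*Step 2: Localization.* Let $(s,\epsilon)\to(1,0)$. By (5), every policy has $J\ge J_0$, while the optimal cost is at most $\min J_0+O(\epsilon)$. So best responses have $r\to r_0$.

They also have $a$ bounded away from zero. Indeed, by the monotonicity in Lemma 1, a policy with $a\le a_0$ costs at least $J_0+\epsilon\,(w(1-\theta_0)/a_0-o(1))$. For a small fixed $a_0$, this exceeds the cost of taking $b=b'$ at the same $r$.

*Step 3: Two branches.* Define

$$T(r,s)=\frac{(\lambda-1)^2}4\,\theta\,\Big(1-\frac r{\bar r}\Big),\qquad \hat b=\frac{2\lambda}{\lambda+1}.$$

Since $a'/\sigma'=\lambda(1-r/\bar r)$, equations (6) and (7) give, at $\epsilon=0$,

$$J_1(b)-J_1(b')=w(1-\theta)\frac{b-b'}{aa'}\left[1-T+\lambda^2\theta\Big(1-\frac r{\bar r}\Big)\Big(\frac1b-\frac1{\hat b}\Big)^2\right].\tag{15}$$

At $(r,s)=(r_0,1)$ we have $T=1$. Also $b'<1<\hat b<\lambda$, because $r_0<1/2$. So $J_1$ has exactly two minimizers in $b$. One is the endpoint $b'$, where the derivative is positive. The other is $\hat b$, where the second derivative is positive.

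Both persist as local minimizers for nearby $(r,s,\epsilon)$, by the implicit function theorem, and one of them is the global minimizer. Call their values $j_-$ and $j_+$, respectively. These are smooth functions of $(r,s,\epsilon)$. By (15), $j_--j_+$ vanishes at $(r_0,1,0)$, and its gradient in $(r,s)$ there is a positive multiple of $\nabla T$.

*Step 4: The direction of the switch.* At $(r_0,1)$, conditions (14) give

$$r\,\partial_rT=1-\theta_0-\frac{z_0}{1-z_0}<0,\tag{16}$$

$$\frac d{ds}T(R(s),s)=\frac1{2\theta_0}\Big[1-\theta_0-\frac{z_0}{1-z_0}(1-2\theta_0)\Big]>0.\tag{17}$$

Let $r_\pm(s,\epsilon)$ minimize $J_0+\epsilon j_\pm$ near $r_0$. These functions are smooth and equal $R(s)$ at $\epsilon=0$. The minimum of $J_0+\epsilon j_-$ minus that of $J_0+\epsilon j_+$ is $\epsilon D(s,\epsilon)$, where $D$ is smooth and

$$D(s,0)=(j_--j_+)(R(s),s,0).$$

By (17), on a fixed small interval around 1, the function $D(\cdot,\epsilon)$ increases through a single zero $s_\epsilon\to1$. So $r_-$ is optimal to its left and $r_+$ to its right. The first-order conditions and (16) give

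$$\frac{r_-(s_\epsilon,\epsilon)-r_+(s_\epsilon,\epsilon)}{\epsilon}\longrightarrow-\frac{\partial_r(j_--j_+)}{\partial_r^2J_0}>0.$$

Fix a small $\epsilon$ and apply Lemma 4(i). ∎

### C. Expensive Processors

We next show that Theorem 1 needs some restriction on $\eta/V$, however small $L$ is.

**Theorem 4.** *For every $\lambda,P,F>0$ there are $V,\eta>0$ such that the game has no MFE for one open interval of $\mu_3$, and has two MFEs with different loads for another.*

*Proof.* Put

$$\omega=(\lambda+1)^{-2},\qquad h=\frac{36}{\omega^2\bar r^2},\qquad V=\epsilon\bar r^2,\qquad \eta=h\epsilon^{-5}.$$

Full offloading, with $a=0$ and $\mu=1$, costs $J_{\rm off}=\bar r+\bar r/s$.

*Step 1: Localization.* For $s\ge1/4$, a best response satisfies $\eta y^3\le\eta E\le J_{\rm off}\le5\bar r$. By (5), it also satisfies $x+y\ge V/J_{\rm off}$. Hence

$$x\ge\epsilon\bar r\,\frac s{1+s}-O(\epsilon^{5/3}).\tag{18}$$

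Now restrict $s$ to a compact subset of $[1/4,1)$. By (18), $r$ is bounded away from zero. From (4),

$$J-J_{\rm off}=(\bar r-r)\Big(\frac{\bar r}{sr}-1\Big)+\eta E-\frac{\bar r^2}{sr}\,G.\tag{19}$$

Also $\bar r-r\ge\omega a$, by concavity of $b/(b+1)$.

For a best response with $a>0$, write $a=\epsilon\alpha$ and $f=\epsilon^2\nu$. Since (19) is nonpositive, the bound on $G$ in (5) gives a constant $M$ with

$$\alpha+\frac{\nu^3\alpha}{\alpha+\epsilon\nu}\le M\nu\min(\alpha,1).$$

It follows that $\nu\ge1/M$, $\alpha\le M\nu$ and $\nu^2\le M(\alpha+\epsilon\nu)$. So for small $\epsilon$, the pair $(\alpha,\nu)$ lies in a fixed compact subset of $(0,\infty)^2$. In particular, the constraint $f\le F$ is inactive.

On this set, $G/\epsilon$ is smooth up to $\epsilon=0$. Equation (19) therefore gives $r=\bar r-O(\epsilon)$, and then $\partial_\mu J<0$. Hence $\mu=1$.

*Step 2: Two switches.* With $\mu=1$, the function $(J-J_{\rm off})/\epsilon$ extends smoothly to $\epsilon=0$, where it equals

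$$\Psi=\omega\Big(\frac1s-1\Big)\alpha+h\nu^3-\frac{\nu\alpha}{s^2(\alpha+s\bar r)}.$$

Write $\alpha=s\bar rz$. Minimizing over $\nu$ gives

$$\min_\nu\Psi=\frac{\omega\bar r z}{s^3}\left[s^3(1-s)-\frac{z^{1/2}}{9\sqrt3\,(1+z)^{3/2}}\right].$$

The subtracted term has a unique, nondegenerate maximum $2/81$, at $z=1/2$. The equation $s^3(1-s)=2/81$ has simple roots $s_1=1/3$ and $s_2\in(3/4,1)$. At each root, $\Psi\ge0$ on $(0,\infty)^2$, with a single zero that is a nondegenerate minimum.

By Step 1 and the implicit function theorem, only two policies can be optimal near each root. One is full offloading. The other lies on a smooth branch with $a>0$, whose throughput is less than $\bar r$ and tends to $\bar r$ in $C^1$. The rescaled cost of this branch crosses zero once near each root, upward near $s_1$ and downward near $s_2$.

Near $s_2$ we thus have $r_-=\bar r>r_+$, and Lemma 4(i) gives two MFEs. Near $s_1$ we have $r_-<r_+=\bar r$. Lemma 4(ii) gives an interval of values $\mu_3=\epsilon\bar r\,(1/3+o(1))$ with no MFE in a fixed neighborhood of $s_1$.

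*Step 3: No other equilibrium for these $\mu_3$.* If $s\le1/4$, then $x\le\epsilon\bar r/4<\mu_3(1-q)$. If $s\ge3/4$, then (18) gives $x\ge\epsilon\bar r\,(3/7-o(1))>\mu_3$. Both cases contradict (3). In between, $r=\bar r-O(\epsilon)$, so (3) forces $s=1/3+o(1)$, which has been excluded. ∎

## VI. Numerical Results

The maximizer in (1) is the positive root of $2g^2+3(L-1)g-4L=0$. At $L=2.33$, the two sides of (1) are $0.3887\ldots$ and $0.3904\ldots$. At $L=2.34$, they are $0.3897\ldots$ and $0.3890\ldots$. Hence $2.33<L^*<2.34$.

Next take the values $V=10$, $P=1$, $F=0.3$ and $\eta\in\{0.5,5\}$ from the experiments in [1], with arrival rate $\lambda=10$. We show that *this game has no MFE for all sufficiently small $\mu_3$.*

Here $c=0.1$ and $3\kappa F^4<1$. Equation (10) gives

$$\psi(0,q)=\frac1{3.3+9.7q}\left[\frac{q(3.39+10q)}{0.117}-\frac{0.3(11-q)^2}{1100}\right]+\frac{0.0081\,\kappa}{106.09}.$$

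Thus $\psi(0,0.012)<0.096$ and $\psi(0,0.013)>0.104$. The unique solution $q^*$ of $\psi(0,q)=c$ lies between these two points. There, the first term of (11) exceeds $0.23$ and the subtracted term is below $0.121$. So $\psi_r(0,q^*)>0$.

Suppose that MFEs exist along a sequence $\mu_3\to0$. They have $r>0$, because $\psi(0,1)>c$. By (3) we have $x\to0$, and then (9) forces $r\to0$. Lemma 2(iii) now gives $\psi(r,q)=c$ and $\psi_r(r,q)\le0$. In the limit, $q\to q^*$ and $\psi_r(0,q^*)\le0$, a contradiction.

## VII. Discussion and Conclusion

When processor power has a small relative weight, the ratio of arrival rate to transmission limit has two sharp thresholds: $L^*$ for existence of the MFE and 3 for uniqueness of its load. With unrestricted weights, no ratio guarantees either property.

In the games without an MFE, the load iterates of Algorithm 1 in [1], run with exact minimization, cannot converge for any fixed step size in $(0,1]$. If they did, any limit point of the best responses would form an MFE with the limiting load.

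Existence is restored if devices of one type may divide among several best responses, as in Schmeidler's nonatomic games [8]. The possible values of the left side of (3) then form an interval with closed graph in $q$, and the intermediate value argument applies. Under the assumptions of Theorem 1(a), inequality (12) shows that the resulting load is still unique. Each type then needs at most two policies, and if it needs two, one is all-local.

Our results concern the mean-field game rather than the finite system. The intervals of $\mu_3$ in Theorems 3 and 4 are narrow, and the two loads we construct are close in ratio. How far apart two equilibrium loads can be remains open, as does existence at $L=L^*$ exactly.
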